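\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\ord}{ord}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Error Estimates for Learning a Flow from a Dye]{Error Estimates for Deep Learning of Navier-Stokes Flows from a Single Generic Dye}
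\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We analyze the deep learning method that infers an incompressible flow from images of one dye, with no initial or boundary data, in dimensions two and three. For every smooth flow with known force on a torus or a smooth bounded domain, a generic dye observed in any interior space-time window determines the velocity in that window. If the flow and the generic dye are analytic, the interior error of every network whose velocity obeys a Lipschitz bound is controlled by a power of its mean-square loss. The viscosity and diffusivity may be learned within fixed positive bounds. If they are known and different, bounds on higher derivatives make the estimate almost linear in the residuals. For unforced flows we show that the velocity is a universal rational function of finitely many derivatives of the concentration at the same point, wherever a generically nonzero denominator does not vanish. The polynomials, exponents and constants involved are not explicit.
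\end{abstract}

\maketitle

\section{Introduction}

Neural networks trained on the residuals of a partial differential equation have become a common tool in scientific computing \cite{RPK}. They need no mesh, and measurements enter their loss function in the same way as the equations do. One of their best known uses in fluid dynamics concerns a situation in which there is no boundary value problem to solve. A dye is filmed in some part of a flow, and the network is asked for the velocity and the pressure there. This method was developed in \cite{RWTK, RYK} and is known as \emph{hidden fluid mechanics}. In \cite{RYK} it recovers two and three dimensional wakes with no velocity data at all, and it is also used to learn the Reynolds and P\'eclet numbers.

It is not clear that the dye contains this information, and the question is an old one in oceanography \cite{Wunsch}. The transport equation for the concentration $c$ gives only the component of the velocity normal to the level sets of $c$. In three dimensions every field $\nabla c\times\nabla\chi$ is divergence free and invisible to that equation. The Navier-Stokes equations, posed in a window with no initial or boundary conditions, also have an infinite dimensional family of solutions. The authors of \cite[Section 2]{RYK} raise the question of uniqueness. They note that there is normally no guarantee without boundary conditions, and they observe in experiments that well chosen windows give the right answer.

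The error analysis of these methods has so far dealt mainly with problems whose uniqueness theory is classical. Biswas, Tian and Ulusoy \cite{BTU} set out to justify the algorithms of \cite{RPK, RWTK}. They bound the error by a power of the loss for the initial-boundary value problem, using a bound or a penalty on a norm of the network. De Ryck, Jagtap and Mishra \cite{DJM} treat the periodic initial value problem, with constants that depend on the $C^1$ norm of the network. Mishra and Molinaro \cite{MM} treat linear unique continuation problems, in which the unknown itself is observed. For dye data, Sharma, Rypina, Musgrave and Haller \cite{SRMH} reconstruct a planar velocity when it is also measured along a curve transverse to the level sets. Borggaard, Glatt-Holtz and Krometis \cite{BGK} identify a steady planar flow from more than one scalar experiment. The closest work is that of Burman, Gillissen and Oksanen \cite{BGO}, who prove uniqueness and conditional H\"older stability for smooth planar Navier-Stokes flows carrying one scalar. Their argument uses the stream function and information at the boundary. We know of no earlier uniqueness theorem or error estimate for one passive scalar in three dimensions, or for a window in which nothing is known about the velocity.

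The purpose of this paper is to supply both. For every smooth flow with known force on a torus or a smooth bounded domain, we prove that a generic dye determines the velocity in any interior window, however small. For analytic flows and generic analytic dyes, we bound the interior error by a power of the loss, for all networks whose velocity obeys a fixed Lipschitz bound. Some dyes must be excluded, and a bound on the size of the velocity alone would not suffice. As in \cite{BTU}, we work with the continuous loss and our estimates involve only its attained value, so they do not depend on how the network was trained.

The mechanism is algebraic. Suppose that a second flow were compatible with every dye near $c$. That flow would have to change when a fine ripple is added to the dye. A ripple of wave number $\xi$ decays at the rate $\kappa|\xi|^2$, where $\kappa$ is the diffusivity, while the response of the flow decays at the viscous rate $\nu|\xi|^2$. The two cannot stay matched. If $\nu=\kappa$, as in the wake experiments of \cite{RYK}, the mismatch appears at the next order and comes from the nonlinear term. We make this argument rigorous in a differential field, and a Nullstellensatz then turns uniqueness into polynomial identities that can be applied to approximate solutions. The use of differential fields for observability comes from the control theory of ordinary differential equations \cite{DF}, and the linearization we use is Johnson's \cite{Johnson}. Our linear identities are analogous to the algebraic solvability used by Coron and Lissy \cite{CL}, following Gromov. The price of the method is that it yields no explicit polynomials, exponents or constants.

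Section \ref{sec:prelim} collects the tools that we quote, and Section \ref{sec:main} states the results. Section \ref{sec:alg} contains the algebraic part of the proofs, and Section \ref{sec:ns} the analytic part.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\in\{2,3\}$ and $z=(x,t)\in\R^{d+1}$. The operators $\nabla$, $\Delta$ and $\curl$ act in $x$, and $\curl w$ is the matrix $(\partial_iw_j-\partial_jw_i)$. The norms $C^s$ involve derivatives in both $x$ and $t$. Analytic means real analytic.

\subsection{Neural Networks}
We denote by $\mathscr F_N$ the class of feed-forward networks
\[
(x,t)\mapsto (u_N,p_N,c_N)\in\R^d\times\R\times\R
\]
with activation function $\tanh$ and at most $N$ neurons. Our upper bounds on the error in terms of the loss use only the smoothness of these functions. They hold for any other smooth trial functions as well.

\subsection{Function Approximation and Division}
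The first result follows from \cite[Theorem 5.1]{DLM}.

\begin{theorem}\label{thm:approx}
Let $g$ be a smooth $\R^{d+2}$-valued function near a compact set $E\subset\R^{d+1}$, and let $s,m\in\N$. There are $g_N\in\mathscr F_N$ with $\|g-g_N\|_{C^s(E)}=O(N^{-m})$.
\end{theorem}

By \L ojasiewicz's division theorem, an analytic function generates a closed ideal of smooth functions \cite[Chapter VI]{Malgrange}. The open mapping theorem gives the following form of this fact.

\begin{theorem}\label{thm:div}
Let $q\not\equiv0$ be analytic in a connected open set $W$, and let $E\subset W$ be compact. There are $l$ and $C$ such that $\|\varphi\|_{C^0}\le C\|q\varphi\|_{C^l}$ for every smooth $\varphi$ supported in $E$.
\end{theorem}

\subsection{Differential Algebra}
A \emph{differential ring} is here a commutative $\R$-algebra with commuting $\R$-linear derivations $\partial_1,\dots,\partial_d,\partial_t$. An element is \emph{constant} if all the derivations annihilate it. We write $R\{w\}$ for the ring of polynomials over $R$ in the components of $w$ and all their derivatives. We use four standard facts; see \cite{Kolchin}, and \cite{Johnson} for the last one.
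\begin{itemize}
\item[(A1)] The radical of a differential ideal is the intersection of the prime differential ideals that contain it.
\item[(A2)] (Ritt-Raudenbush) The radical differential ideals of $\R\{w\}$ satisfy the ascending chain condition.
\item[(A3)] If $\mathbb L\subset\K$ are fields of characteristic zero, then $\K\otimes_{\mathbb L}\K$ has no nonzero nilpotent element, and $y\otimes1=1\otimes y$ only when $y\in\mathbb L$.
\item[(A4)] Let $\F\subset\K$ be differential fields, and let $\delta:\K\to\Omega_{\K/\F}$ be the universal $\F$-linear derivation into the space of K\"ahler differentials. Each derivation $\partial$ acts on $\Omega_{\K/\F}$ by $\partial(a\,\delta b)=\partial a\,\delta b+a\,\delta(\partial b)$, and these actions commute. Elements that are algebraically independent over $\F$ have $\K$-linearly independent differentials.
\end{itemize}

\section{Main results}\label{sec:main}

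The \emph{window} is a bounded connected open set $W\subset\R^{d+1}$. Let $\nu,\kappa>0$, and let $u,p,f,c$ be smooth near $\overline W$ and satisfy there
\begin{align}
\partial_tu-\nu\Delta u+u\cdot\nabla u+\nabla p&=f,\qquad \nabla\cdot u=0,\label{ns}\\
\partial_tc+u\cdot\nabla c&=\kappa\Delta c.\label{dye}
\end{align}
We call any solution of \eqref{dye} a \emph{dye}. The data are $f$ and $c$ in $W$, and nothing else. The method of \cite{RYK} trains a network, together with two numbers $\nu_N$ and $\kappa_N$ if the coefficients are unknown, on a sampled version of
\begin{equation}\label{loss}
\begin{split}
L={}&\|c_N-c\|_{L^2(W)}^2+\|\partial_tc_N+u_N\cdot\nabla c_N-\kappa_N\Delta c_N\|_{L^2(W)}^2\\
&+\|\partial_tu_N-\nu_N\Delta u_N+u_N\cdot\nabla u_N+\nabla p_N-f\|_{L^2(W)}^2+\|\nabla\cdot u_N\|_{L^2(W)}^2 .
\end{split}
\end{equation}
(The loss in \cite{RYK} also repeats the first two terms for the variable $1-c$.) We say that the network is \emph{$(s,M)$-admissible} if
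\[
\|u_N\|_{C^s(W)}\le M\qquad\text{and}\qquad \nu_N,\kappa_N\in[1/M,M].
\]
No bound is placed on $p_N$, on $c_N$ or on $N$.

Some dyes are useless. For instance, a dye that depends only on $(x_2,t)$ cannot detect a shear flow $U(x_2,t)e_1$. To describe the dyes that we exclude, call \emph{jet polynomial} a polynomial $Q$ in finitely many variables $c_\alpha$, $\alpha\in\N^d$, whose coefficients are polynomials in $u$ and its derivatives. It is \emph{nonzero} if some coefficient does not vanish identically in $W$. We write $Q[c]$ for the function on $W$ obtained by setting $c_\alpha=\partial_x^\alpha c$.

\subsection{Error estimates}
Our main theorem says that a small loss implies a small error, unless the dye satisfies one additional polynomial equation identically.

\begin{theorem}\label{thm:main}
Let $u$ be analytic in $W$. There is a nonzero jet polynomial $Q$, depending only on $u$, $\nu$ and $\kappa$, with the following property. Let $c$ be an analytic dye with $Q[c]\not\equiv0$, let $E\subset W$ be compact, and let $M\ge1$. Then there are $a,C>0$ such that every $(1,M)$-admissible network with $L\le\eps^2\le1$ satisfies
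\[
\|u_N-u\|_{C^0(E)}+|\kappa_N-\kappa|\le C\eps^a .
\]
If $\Delta\curl u\not\equiv0$, or if $\nu_N=\nu$, then also $|\nu_N-\nu|\le C\eps^a$, and for $(3,M)$-admissible networks $\|\nabla p_N-\nabla p\|_{L^2(E)}\le C\eps^a$.
\end{theorem}

When $\Delta\curl u\equiv0$, the viscous term is locally a gradient, and even $u$ itself does not locally determine $\nu$. Under stronger bounds on the network, the exponent can be taken close to one.

\begin{theorem}\label{thm:linear}
Suppose also that $\nu\ne\kappa$, and let $Q$, $c$ and $E$ be as in Theorem \ref{thm:main}. There is an integer $k$ such that, for every integer $s>k$ and every $M$, all $(s,M)$-admissible networks with $\nu_N=\nu$, $\kappa_N=\kappa$ and $L\le\eps^2\le1$ satisfy
\[
\|u_N-u\|_{C^2(E)}+\|\nabla p_N-\nabla p\|_{L^2(E)}\le C_{s,M}\,\eps^{1-k/s}.
\]
\end{theorem}

The next theorem shows that the exponent must fall short of one by an amount of order $1/s$, and that the condition $\nu\neq\kappa$ cannot be dropped. The case $s=0$ shows that a bound on $|u_N|$ alone gives no convergence.

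\begin{theorem}\label{thm:sharp}
Let $E\subset W$ be a closed ball and $s\ge0$ an integer. There are $M,b>0$ and a sequence of $(s,M)$-admissible networks with $\nu_N=\nu$, $\kappa_N=\kappa$ and $L\le\eps^2$, where $\eps\to0$, such that
\[
\|u_N-u\|_{C^0(E)}\ge b\,\eps^{s/(s+1)} .
\]
If $\nu=\kappa$, $u=f=0$, and $c$ is analytic and not constant, the same holds with the lower bound $b\,\eps^{1/2}$.
\end{theorem}

Combining Theorem \ref{thm:main} with approximation theory, we obtain convergence of the method, including for noisy data.

\begin{corollary}\label{cor:min}
In the setting of Theorem \ref{thm:main}, let $M>\|u\|_{C^1(W)}$ and $\nu,\kappa\in[1/M,M]$. In \eqref{loss}, replace $c$ by data $c^\eta$ with $\|c^\eta-c\|_{L^2(W)}\le\eta\le1$. If a $(1,M)$-admissible network in $\mathscr F_N$ minimizes this loss among such networks up to an error $\eta^2$, then
\[
\|u_N-u\|_{C^0(E)}\le C_m(N^{-m}+\eta^a)\qquad\text{for every } m.
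\]
\end{corollary}

\subsection{Which dyes determine the flow}
Let $\Omega$ be a torus or a smooth bounded domain, let $u$ be smooth and divergence free on $\overline\Omega\times[0,T]$, and let $\overline W\subset\Omega\times(0,T)$. Let $c$ solve \eqref{dye} in $\Omega\times(0,T)$ with initial value $c^{\rm in}\in L^2(\Omega)$. On the boundary, if there is one, we impose $c=0$. If $u$ is tangent to the boundary, we may impose $\partial_nc=0$ instead. We call a property of $c^{\rm in}$ \emph{generic} if it holds on a dense $G_\delta$ set that has full measure for every nondegenerate Gaussian measure on $L^2(\Omega)$.

\begin{theorem}\label{thm:generic}
For every such flow and window, the following properties are generic.
\begin{itemize}
\item[(i)] Every smooth solution of \eqref{ns}--\eqref{dye} in $W$ with the same $f$ and $c$, and with any positive coefficients, has velocity $u$. For each $M$, every sequence of $(1,M)$-admissible networks with $L\to0$ satisfies $u_N\to u$ locally uniformly in $W$.
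\item[(ii)] If $u$ is analytic in $W$, then $Q[c]\not\equiv0$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:analytic}
Suppose that $u$ is analytic in the interior and that $t\mapsto u(t)$ is analytic with values in $L^\infty(\Omega)$. This is so at positive times for periodic or no-slip strong solutions with a steady analytic force \cite{Masuda, Temam}. Then every dye as above is analytic in the interior, so Theorem \ref{thm:main}, and Theorem \ref{thm:linear} if $\nu\ne\kappa$, apply for generic $c^{\rm in}$. Indeed, $c$ extends holomorphically in $t$ with values in $L^2$ \cite{KT}, so the covectors in its analytic wave front set have zero time component. By \eqref{dye} and \cite[Theorem 8.6.1]{Hormander} they also have zero space component, so that set is empty.
\end{remark}

For unforced flows, one formula serves all solutions at once.

\begin{theorem}\label{thm:formula}
There are polynomials $P_1,\dots,P_d,Q_*$ in $c$ and finitely many of its space and time derivatives, with real coefficients depending only on $d$, $\nu$ and $\kappa$, such that every smooth local solution of \eqref{ns}--\eqref{dye} with $f=0$ satisfies
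\[
Q_*[c]\,u_i=P_i[c],\qquad i=1,\dots,d,
\]
at every point. Moreover, $Q_*[c](0)$ is a nonzero polynomial in the Taylor coefficients of the free Cauchy data of $(u,p,c)$ on $\{x_d=0\}$.
\end{theorem}

Finally, in the planar container of \cite{BTU} with no force, we can say exactly when genericity is unnecessary, provided that both competing flows fill the container.

\begin{theorem}\label{thm:container}
Let $\Omega\subset\R^2$ be a smooth bounded domain, and fix $\nu$ and $\kappa$. Consider unforced finite energy no-slip flows in $\Omega\times(0,\infty)$, and dyes with $L^2$ initial data and $\partial_nc=0$. The following are equivalent.
\begin{itemize}
\item[(i)] Any two flows that carry nonconstant dyes agreeing on a nonempty open subset of $\Omega\times(0,\infty)$ are equal.
\item[(ii)] No nonconstant Neumann eigenfunction of $\Omega$ is constant on each component of $\partial\Omega$.
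\end{itemize}
\end{theorem}

For simply connected $\Omega$, condition (ii) is the Pompeiu property \cite{Williams}. It fails for discs, and for some noncircular domains found recently; see the account in \cite{CSS}.

\section{Algebraic Identities: Proofs of Main Theorems}\label{sec:alg}

\subsection{Algebraic framework}
Let $\cO$ be a differential ring without zero divisors, and let $u\in\cO^d$ satisfy $\nabla\cdot u=0$. Let $\cA=\cO[c_\alpha:\alpha\in\N^d]$ be the polynomial ring in independent variables $c_\alpha$, and write $c$ for $c_0$. We make $\cA$ a differential ring by setting
\[
\partial_ic_\alpha=c_{\alpha+e_i},\qquad \partial_tc_\alpha=\partial_x^\alpha(\kappa\Delta c-u\cdot\nabla c).
\]
Thus $c$ is a dye whose spatial derivatives satisfy no relation. Let $\F\subset\K_0$ be the fraction fields of $\cO$ and $\cA$.

For $\sigma\in\{0,1\}$, a vector $w$ and constants $\mu,\gamma$, define
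\begin{equation}\label{E}
\cE_\sigma(w,\mu,\gamma)=
\begin{pmatrix}
\curl\big[\partial_tw-\mu\Delta w-(\mu-\nu)\Delta u+\nabla\cdot(u\otimes w+w\otimes u+\sigma\, w\otimes w)\big]\\[2pt]
\nabla\cdot w\\[2pt]
w\cdot\nabla c+\gamma\Delta c
\end{pmatrix}.
\end{equation}
If $u+w$ is a second flow with the same force and the same dye, with viscosity $\mu$ and diffusivity $\kappa-\gamma$, then $\cE_1(w,\mu,\gamma)=0$. The system $\cE_0(w,\nu,0)=0$ is the linearization of this one in $w$. The next proposition is the heart of the paper.

\begin{proposition}\label{prop:key}
Let $\K\supset\K_0$ be a differential field, let $w\in\K^d$, and let $\mu\ne0$ and $\gamma$ be constants of $\K$.
\begin{itemize}
\item[(a)] If $\curl w=0$, $\nabla\cdot w=0$ and $w\cdot\nabla c=0$, then $w=0$. For this statement $\K$ need only carry the spatial derivations.
\item[(b)] If $\cE_1(w,\mu,\gamma)=0$, then $w=0$ and $\gamma=0$.
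\item[(c)] If $\cE_0(w,\mu,\gamma)=0$ and $\mu\neq\kappa$, then $w=0$ and $\gamma=0$.
\end{itemize}
\end{proposition}

\subsection{Symbols}
The ring $\K[\partial_1,\dots,\partial_d]$ of spatial differential operators is a Noetherian domain, so it has a skew field of fractions $\D$ \cite[Chapters 1 and 2]{MR}. The order and the principal symbol extend to $\D$: the order of $B_1^{-1}B_2$ is $\ord B_2-\ord B_1$, and its principal symbol is the quotient of the principal symbols in $\K(\zeta)$, where $\zeta=(\zeta_1,\dots,\zeta_d)$. If $\ord B\le r$, the \emph{symbol of order $r$} of $B$ is its principal symbol when $\ord B=r$, and is zero otherwise. These symbols add and multiply in the usual way. Since they commute, $\ord[B,B']\le\ord B+\ord B'-1$. Differentiation of the coefficients in $t$ extends to a derivation $B\mapsto B_t$ of $\D$, which does not raise the order.

Let
\[
\cV=\D\otimes_{\K[\partial_1,\dots,\partial_d]}\Omega_{\K/\F}.
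\]
This is a left vector space over $\D$, on which $\partial_t$ acts by $\partial_t(B\otimes y)=B_t\otimes y+B\otimes\partial_ty$. An element of $\Omega_{\K/\F}$ becomes zero in $\cV$ exactly when some nonzero spatial differential operator annihilates it. In particular, the differential of a constant is zero in $\cV$. On the other hand, the elements $\partial_x^\alpha\delta c=\delta c_\alpha$ are linearly independent by (A4). Hence
\begin{equation}\label{theta}
\theta:=\delta c\ne0\quad\text{in }\cV.
\end{equation}

\begin{lemma}\label{lem:det}
Let $(B_{ij})$ be a square matrix over $\D$ with $\ord B_{ij}\le r_i+s_j$, and let $b_{ij}$ be the symbol of order $r_i+s_j$ of $B_{ij}$. If $\det(b_{ij})\neq0$, then the system $\sum_jB_{ij}y_j=0$ has only the zero solution in $\cV$.
\end{lemma}

\begin{proof}
Replacing $B_{ij}$ by $\partial_1^{-r_i}B_{ij}\partial_1^{-s_j}$, we may assume that $r_i=s_j=0$. The symbol of order zero is a ring homomorphism on the elements of order at most zero. An element with nonzero symbol has an inverse of order zero. Gaussian elimination on $(b_{ij})$ therefore lifts step by step to $(B_{ij})$, which is thus invertible over $\D$.
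\end{proof}

\subsection{Proofs}\leavevmode

\medskip\noindent\textbf{Proof of Proposition \ref{prop:key}:}
\begin{proof}
Put $v=\delta w\in\cV^d$. In case (a) we have $\Delta v=0$, so $v=0$ in $\cV$. Applying $\delta$ to $w\cdot\nabla c=0$ then gives $(w\cdot\nabla)\theta=0$, and \eqref{theta} forces $w=0$.

For (b) and (c), suppose that $\cE_\sigma(w,\mu,\gamma)=0$ and $(w,\gamma)\neq0$. Put
\[
U=u+\sigma w,\qquad H=\partial_t+U\cdot\nabla-\mu\Delta .
\]
Recall that $\delta u$, $\delta\mu$ and $\delta\gamma$ vanish in $\cV$. Applying $\delta$ to the first two equations gives $\nabla\cdot v=0$ and $\curl Y=0$, where $Y=Hv+v\cdot\nabla U$. Therefore
\[
\Delta Y=\nabla(\nabla\cdot Y)=2\nabla\sum_{i,j}(\partial_iU_j)\,\partial_jv_i .
\]
As $\Delta$ is invertible in $\D$, we obtain the first of the equations
\begin{equation}\label{evol}
Hv=Av,\qquad H\theta=R\theta,\qquad R=(\kappa-\mu)\Delta+\sigma\,w\cdot\nabla,
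\end{equation}
where the entries of the matrix $A$ have order at most zero. The second equation comes from applying $\delta$ to \eqref{dye}. The third equation in \eqref{E} gives
\[
N_0v+G_0\theta=0,\qquad N_0=(\nabla c)^{\top},\qquad G_0=w\cdot\nabla+\gamma\Delta\ne0 .
\]

We now apply $H$ repeatedly to this relation. For $B\in\D$ and $y\in\cV$,
\[
H(By)=B(Hy)+B^\sharp y,\qquad B^\sharp=B_t+[U\cdot\nabla-\mu\Delta,B],
\]
and $\ord B^\sharp\le\ord B+1$. Let $D=\sum_i\zeta_i\partial_i$, acting on the coefficients of polynomials in $\zeta$. If $B$ is a differential operator of order at most $j$, with symbol $b$ of order $j$, then the symbol of order $j+1$ of $B^\sharp$ is $-2\mu Db$. By \eqref{evol}, for all $j\geq0$,
\begin{equation}\label{rows}
N_jv+G_j\theta=0,\qquad N_{j+1}=N_j^\sharp+N_jA,\qquad G_{j+1}=G_j^\sharp+G_jR .
\end{equation}
By induction, the $G_j$ are differential operators. Also, up to terms of order at most $j-1$, the row $N_j$ is a differential operator with symbol $(-2\mu)^jn_j^{\top}$ of order $j$, where
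\[
n_j=D^j\nabla c,\qquad\text{so that}\qquad n_0=\nabla c,\quad n_1=(\nabla^2c)\zeta,\quad n_2=(\nabla^3c)(\zeta,\zeta).
\]

Let $r$ be the least integer such that $\ord G_j\le j+r$ for $0\le j<d$. Let $g_j\in\K[\zeta]$ be the symbol of order $j+r$ of $(-2\mu)^{-j}G_j$. The equation $\nabla\cdot v=0$ and the first $d$ equations in \eqref{rows} form a square system for $(v,\theta)$. By \eqref{theta} and Lemma \ref{lem:det}, the matrix with rows $(\zeta,0),(n_0,g_0),\dots,(n_{d-1},g_{d-1})$ is singular. From now on, square brackets denote determinants of vectors. We have shown that
\begin{align}
g_0[\zeta,n_1]-g_1[\zeta,n_0]&=0\qquad\text{if }d=2,\label{det2}\\
g_0[\zeta,n_1,n_2]-g_1[\zeta,n_0,n_2]+g_2[\zeta,n_0,n_1]&=0\qquad\text{if }d=3.\label{det3}
\end{align}
We derive a contradiction in each of three cases, using the algebraic independence of the $c_\alpha$.

\smallskip
\emph{Case 1: $\mu\ne\kappa$.} Here $\ord R=2$, so $\ord G_j=\ord G_0+2j$. Thus $g_{d-1}\neq0$ and the other $g_j$ vanish. It follows that $[\zeta,n_0]=0$ if $d=2$, and $[\zeta,n_0,n_1]=0$ if $d=3$. Both are false. This proves (c). In the remaining cases $\sigma=1$, $\mu=\kappa$, $R=w\cdot\nabla$ and $r=\ord G_0$.

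\smallskip
\emph{Case 2: $\mu=\kappa$ and $\gamma\ne0$.} Now $g_0=\gamma\,\zeta\cdot\zeta$. Substitute $\zeta=n_0$ in \eqref{det2} or \eqref{det3}. Only the first term survives, and $n_0\cdot n_0\neq0$. Hence
\[
[n_0,(\nabla^2c)n_0]=0\qquad\text{or}\qquad[n_0,(\nabla^2c)n_0,(\nabla^3c)(n_0,n_0)]=0 .
\]
These are nonzero polynomials in the $c_\alpha$, since at $\nabla c=e_1$ they reduce to $\partial_{12}c$ and $\partial_{12}c\,\partial_{113}c-\partial_{13}c\,\partial_{112}c$. This is a contradiction.

\smallskip
\emph{Case 3: $\mu=\kappa$, $\gamma=0$ and $w\ne0$.} Now $w\cdot n_0=0$, and
\[
g_0=w\cdot\zeta,\qquad g_1=D(w\cdot\zeta)-\frac{(w\cdot\zeta)^2}{2\kappa}.
\]
Since $\nabla\cdot w=0$, the trace of the quadratic form $g_1$ is
\begin{equation}\label{trace}
\operatorname{tr}g_1=-\frac{w\cdot w}{2\kappa}.
\end{equation}
If $d=2$, then $g_0=\phi\,[\zeta,n_0]$ for some nonzero $\phi\in\K$, and \eqref{det2} gives $g_1=\phi\,[\zeta,n_1]$. This form has trace zero because $\nabla^2c$ is symmetric. Hence $0=w\cdot w=\phi^2\,n_0\cdot n_0$, which is false.

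Let $d=3$. Choose $e\in\K^3$ with $w=e\times n_0$, so that $g_0=[\zeta,e,n_0]$. From the last column of the singular matrix, subtract the combination of the first three columns with coefficients $\zeta\times e$. This replaces $g_j$ by $g_j-[\zeta,e,n_j]$ and leaves the top entry equal to zero. Thus \eqref{det3} becomes
\[
\big(g_1-[\zeta,e,n_1]\big)\,[\zeta,n_0,n_2]=\big(g_2-[\zeta,e,n_2]\big)\,[\zeta,n_0,n_1].
\]
The forms $[\zeta,n_0,n_1]$ and $[\zeta,n_0,n_2]$ are coprime in $\K[\zeta]$. Indeed, for forms of given degrees, having a common factor is a Zariski closed condition on the coefficients, defined over $\mathbb Q$. So it suffices to check one value of the $c_\alpha$. For the derivatives at the origin of $x_3+x_1x_2+x_1^3/6$, the two forms are $\zeta_2^2-\zeta_1^2$ and $\zeta_1^2\zeta_2$, which are coprime.

It follows that the quadratic form $g_1-[\zeta,e,n_1]$ is a scalar multiple of $[\zeta,n_0,n_1]$. Hence $g_1=[\zeta,e',(\nabla^2c)\zeta]$ for some $e'\in\K^3$. This form has trace zero by the symmetry of $\nabla^2c$, and \eqref{trace} gives
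\[
w\cdot w=0.
\]

The field $\K$ need not be real, so one more step is required. Applying $\delta$ and then $H$ to $w\cdot w=0$ gives two equations for $v$ alone, with symbols $2w$ and $-4\kappa Dw$, of orders zero and one. If $[\zeta,w,Dw]\ne0$, these equations and $\nabla\cdot v=0$ imply $v=0$ by Lemma \ref{lem:det}. Then $G_0\theta=0$, contrary to \eqref{theta}. Therefore $\zeta\cdot(w\times Dw)=0$.

From $w\cdot w=0$ and $w\cdot Dw=0$ we get $w\times(w\times Dw)=0$. So $w\times Dw=\ell(\zeta)w$ for some linear form $\ell$. Then $\ell(\zeta)\,(\zeta\cdot w)=0$, so $\ell=0$ and $Dw$ is parallel to $w$. In particular $Dw\cdot n_0=0$, and
\[
0=D(w\cdot n_0)=w\cdot(\nabla^2c)\zeta .
\]
Since $\det\nabla^2c\ne0$, this gives $w=0$, the final contradiction.
\end{proof}

We next convert these uniqueness statements into identities.

\begin{lemma}\label{lem:ident}
There are a nonzero $Q\in\cA$ and integers $m,r\ge1$ for which the following hold identically in $w$ and in the constants $\mu\neq0$ and $\gamma$.
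\begin{itemize}
\item[(a)] $Qw=\mathcal M(\curl w,\nabla\cdot w,w\cdot\nabla c)$, where $\mathcal M$ is a linear differential operator in $x$ alone, with coefficients in $\cA$.
\item[(b)] If $y$ is any component of $\big(w,\gamma,(\mu-\nu)\Delta\curl u\big)$, then
\[
Q\,y^m=\sum_{|\beta|\le r}B_\beta\cdot\partial_{x,t}^\beta\,\cE_1(w,\mu,\gamma),
\]
where the $B_\beta$ are polynomials over $\cA$ in $\mu$, $\mu^{-1}$, $\gamma$ and the derivatives of $w$ of order at most $r$.
\item[(c)] If $\nu\neq\kappa$, then $Qw=\mathcal M'\cE_0(w,\nu,0)$, where $\mathcal M'$ is a linear differential operator in $(x,t)$ with coefficients in $\cA$.
\end{itemize}
\end{lemma}

\begin{proof}
For (b), let $I$ be the differential ideal generated by the components of $\cE_1$ in $\K_0[\mu,\mu^{-1},\gamma]\{w\}$, where $\mu$ and $\gamma$ are constant indeterminates. Let $\mathfrak q\supset I$ be a prime differential ideal. In the fraction field of the quotient by $\mathfrak q$, Proposition \ref{prop:key}(b) gives $w=0$ and $\gamma=0$. The first equation in \eqref{E} then gives $(\mu-\nu)\Delta\curl u=0$. Thus $y\in\mathfrak q$. By (A1), some power of $y$ lies in $I$, and clearing denominators gives (b).

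For (a) and (c), consider the $\K_0$-vector space that has as a basis the derivatives of the components of $w$, using only spatial derivatives in case (a). Let $Z$ be its quotient by the span of the derivatives of the linear equations in question. The symmetric algebra of $Z$ is an integral domain to which the derivations extend. In its fraction field, the class of $w$ solves these equations. By Proposition \ref{prop:key} this class is zero, so each $w_i$ lies in the span. Again we clear denominators.

Finally, we take for $Q$ the product of all the denominators.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:formula}:}
\begin{proof}
Let $\mathfrak p\subset\R\{u\}$ be the differential ideal of polynomials that vanish on the velocity of every smooth local solution of \eqref{ns} with $f=0$. We first show that $\mathfrak p$ is prime. Let primes denote the first $d-1$ components or variables. Near the origin, \eqref{ns} is equivalent to
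\begin{align*}
\nu\partial_d^2u'&=\partial_tu'+u\cdot\nabla u'+\nabla'p-\nu\Delta'u',\qquad \partial_d^2u_d=-\partial_d\nabla'\cdot u',\\
\partial_dp&=\nu\Delta'u_d-\nu\partial_d\nabla'\cdot u'-\partial_tu_d-u\cdot\nabla u_d,
\end{align*}
together with $\partial_du_d=-\nabla'\cdot u'$ on $\{x_d=0\}$. This system is in Cauchy-Kovalevskaya form. So the Taylor coefficients of a smooth solution at the origin are universal polynomials in those of the Cauchy data $(u,\partial_du',p)$ on $\{x_d=0\}$, and all polynomial data occur. By translation invariance, $\mathfrak p$ is the kernel of the resulting homomorphism from $\R\{u\}$ into a polynomial ring. Hence it is prime.

Take $\cO=\R\{u\}/\mathfrak p$. Let $\mathbb L\subset\K_0$ be the field generated over $\R$ by $c$ and all its space and time derivatives. Suppose that $u_i\notin\mathbb L$. By (A3) and (A1), some prime differential ideal of $\K_0\otimes_{\mathbb L}\K_0$ does not contain $1\otimes u_i-u_i\otimes1$. The fraction field of the quotient contains two copies of $\K_0$, which share the element $c$. The two copies of $u$ are divergence free and satisfy the vorticity equation and \eqref{dye}. Their difference $w$ is therefore a nonzero solution of $\cE_1(w,\nu,0)=0$, contrary to Proposition \ref{prop:key}(b).

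Hence $u\in\mathbb L^d$. That is, $Q_*[c]u_i=P_i[c]$ in $\cA$ for suitable polynomials, with $Q_*[c]\ne0$ in $\cA$. Every smooth local solution defines a differential homomorphism from $\cA$ into the smooth functions, and so it satisfies this identity.

Since $Q_*[c]\ne0$ in $\cA$, its value at the origin is nonzero for some analytic flow and some finite spatial jet of $c$. Equation \eqref{dye} extends this jet to a formal power series solution. Truncate its Cauchy data $(c,\partial_dc)$ on $\{x_d=0\}$ at a high order, and apply the Cauchy-Kovalevskaya theorem in the variable $x_d$. We obtain an analytic dye with $Q_*[c](0)\neq0$. Thus $Q_*[c](0)$, which is a polynomial in the Taylor coefficients of the Cauchy data, is not the zero polynomial.
\end{proof}

\section{Error Estimates: Proofs of Main Theorems}\label{sec:ns}

For an open set $V\subset W$, let $\cO(V)$ be the ring of functions on $V$ that are real polynomials in $u$ and its derivatives. Suppose that $\cO(V)$ has no zero divisors. This is the case for $V=W$ when $u$ is analytic. Lemma \ref{lem:ident} then provides a jet polynomial $Q$. Its identities hold in $V$ for every smooth dye $c$ and every sufficiently differentiable $w$, with $Q$ replaced by the function
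\[
q=Q[c].
\]
These identities involve many derivatives of $w$, while a $(1,M)$-admissible network has only one under control. The main task of this section is to bridge that gap.

\subsection{Functional analytic framework}
Fix $z_0\in V$ and $M$. We consider all $(1,M)$-admissible networks and all $\eps\in(0,1]$ with $L\le\eps^2$, and we put
\[
w=u_N-u,\qquad \omega=\curl w,\qquad\mu=\nu_N,\qquad\gamma=\kappa-\kappa_N .
\]
A \emph{family} is a distribution near $z_0$ that depends on the network and on $\eps$. Neighborhoods, exponents and constants are always independent of the network and of $\eps$, and may change from line to line.

A family $g$ is \emph{negligible}, written $g\approx0$, if there are $a>0$, $k$ and $C$ such that
\[
|\langle g,\varphi\rangle|\le C\eps^a\|\varphi\|_{C^k}
\]
for all test functions $\varphi$ supported in some neighborhood of $z_0$. Negligible families are preserved by differentiation, and by multiplication by fixed smooth functions or bounded constants. If $g\approx0$ and $g$ is bounded in the H\"older space $C^{j+1/3}$, then mollification at scale $\rho$ gives $\|g\|_{C^j}\le C\rho^{1/3}+C\eps^a\rho^{-j-k-d-1}$ near $z_0$. Taking for $\rho$ a small multiple of a small power of $\eps$, we find
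\begin{equation}\label{small}
g\approx0\ \text{ and }\ g\text{ bounded in }C^{j+1/3}\quad\Longrightarrow\quad\|g\|_{C^j}\le C\eps^{a}\ \text{ near }z_0 .
\end{equation}

Let $R_u$ and $R_c$ be the momentum and dye residuals in \eqref{loss}. Put $h=\nabla\cdot u_N$ and $e=c_N-c$. Subtracting \eqref{ns} and \eqref{dye}, we get
\[
\cE_1(w,\mu,\gamma)=\big(\curl(R_u+hu_N),\ h,\ R_c-\partial_te-\nabla\cdot(eu_N)+eh+\kappa_N\Delta e\big).
\]
Therefore
\begin{equation}\label{res}
|\langle\cE_1(w,\mu,\gamma),\varphi\rangle|\le C\eps\|\varphi\|_{C^2}\qquad\text{for all }\varphi\in C_c^\infty(W).
\end{equation}

For $\beta\in\R$, let $\mathcal C^\beta=B^\beta_{\infty,\infty}(\R^d)$ be the H\"older-Zygmund space, and put
\[
X^{j,\beta}=C^{j+1/3}(\R_t;\mathcal C^\beta),\qquad j\in\N .
\]
This space is an algebra when $\beta>0$. We write $g\in[X^{j,\beta}]$ if $g-g'\approx0$ for some family $g'$ that is bounded in $X^{j,\beta}$. Finally, $\cB^j$ denotes the class of families $g$ for which there is an integer $n$ with $q^ng\in[X^{j,\beta}]$ for every $\beta$.

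\subsection{Regularity up to a negligible error}
Viscosity smooths the flow in space. In a window it does not smooth the flow in time, because potential flows can be switched on arbitrarily fast. Time regularity will come from the dye, through Lemma \ref{lem:ident}(a).

\begin{lemma}\label{lem:reg}
We have $w\in\cB^j$ for every $j$.
\end{lemma}

\begin{proof}
\emph{Regularity in space.} The Lipschitz bound gives $w\in[X^{0,1/3}]$. Suppose that $w-w'\approx0$, with $w'$ bounded in $X^{0,\beta}$ and $\beta\ge1/3$. By \eqref{small}, $|w-w'|\le C\eps^a$ near $z_0$, and so $w\otimes w\in[X^{0,\beta}]$. Let $\chi$ be a cutoff function that equals one near $z_0$ and has sufficiently small support. By \eqref{res},
\[
(\partial_t-\mu\Delta)(\chi\omega)=h_1+h_2,
\]
where $h_1$ and $h_2$ are supported in the support of $\chi$, the family $h_1$ is bounded in $X^{0,\beta-2}$, and $|\langle h_2,\varphi\rangle|\le C\eps^a\|\varphi\|_{C^k}$ for all smooth $\varphi$. The terms containing derivatives of $\chi$ have this form because they involve at most two spatial derivatives of $w$.

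Convolve with the heat kernel. The contribution of $h_2$ is negligible, since the kernel is locally integrable uniformly in $\mu$. For bounded $\tau>0$, the operator $e^{\mu\tau\Delta}$ maps $\mathcal C^{\beta-2}$ to $\mathcal C^{\beta-1/2}$ with norm $O(\tau^{-3/4})$, which is integrable. Hence $\omega\in[X^{0,\beta-1/2}]$.

Now $\Delta w_i=\partial_i(\nabla\cdot w)+\sum_l\partial_l\omega_{li}$. So, with a new cutoff, $(1-\Delta)(\chi w)$ splits in the same way, with $h_1$ bounded in $X^{0,\beta-3/2}$. Applying $(1-\Delta)^{-1}$ gives $w\in[X^{0,\beta+1/2}]$. By induction, $w\in\cB^0$.

\emph{Regularity in time.} For any first order derivative $\partial$,
\begin{equation}\label{leibniz}
q^{n+1}\partial g=q\,\partial(q^ng)-n(\partial q)\,q^ng .
\end{equation}
Hence $\cB^j$ is preserved by spatial differential operators with smooth coefficients. Moreover, if $g$ and $\partial_tg$ belong to $\cB^j$, then $g\in\cB^{j+1}$. Indeed, for large $n$ both $q^ng$ and $\partial_t(q^ng)$ lie in every $[X^{j,\beta}]$. It then suffices to split $\partial_t(\chi q^ng)$ as above and to integrate in time.

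Suppose that $w\in\cB^j$. The family $q^nw$ satisfies a Lipschitz bound, so \eqref{small} shows as before that $w\otimes w\in\cB^j$. The first component of \eqref{res} then gives $\partial_t\omega\in\cB^j$, and therefore $\omega\in\cB^{j+1}$. The other two components give $\nabla\cdot w\approx0$ and $w\cdot\nabla c+\gamma\Delta c\approx0$. Thus $\nabla\cdot w$ and $w\cdot\nabla c$ also lie in $\cB^{j+1}$. The operator in Lemma \ref{lem:ident}(a) contains no time derivative, so $qw\in\cB^{j+1}$. This means that $w\in\cB^{j+1}$.
\end{proof}

\begin{lemma}\label{lem:local}
Suppose that $\{q\ne0\}$ is dense in a neighborhood of $z_0$. Then there are $n$, $a>0$ and $C$ such that, near $z_0$,
\begin{equation}\label{local}
|q|^n\big(|w|+|\gamma|+|\mu-\nu|\,|\Delta\curl u|\big)\le C\eps^a .
\end{equation}
\end{lemma}

\begin{proof}
Let $r$ be as in Lemma \ref{lem:ident}. By Lemma \ref{lem:reg} and \eqref{small}, there are $n\geq1$ and a family $g$, bounded in $C^{r+4}$, with
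\begin{equation}\label{close}
|q^nw-g|\le C\eps^a .
\end{equation}
On $\{q\neq0\}$ put $\tilde w=q^{-n}g$. The expression $\cE_1$ is a linear differential operator of order at most three, applied to $(1,w,w\otimes w)$. By \eqref{leibniz}, there is a linear operator $\mathcal L$ of order at most three, whose coefficients are bounded in $C^\infty$, such that
\[
q^{2n+3}\cE_1(\tilde w,\mu,\gamma)=\mathcal L(1,g,g\otimes g),\qquad q^{2n+3}\cE_1(w,\mu,\gamma)=\mathcal L(1,q^nw,q^{2n}w\otimes w).
\]
Both identities hold on $\{q\ne0\}$, and the second extends by continuity to a neighborhood of $z_0$.

By \eqref{res} and \eqref{close}, the family $\mathcal L(1,g,g\otimes g)$ is negligible. It is also bounded in $C^{r+1}$, so by \eqref{small} it is $O(\eps^a)$ in $C^r$. Consequently, for some $n'$ and all $|\beta|\le r$,
\[
|\partial^\beta\cE_1(\tilde w,\mu,\gamma)|\le C\eps^a|q|^{-n'},\qquad|\partial^\beta\tilde w|\le C|q|^{-n'}\qquad\text{on }\{q\neq0\}.
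\]
Insert $\tilde w$ in Lemma \ref{lem:ident}(b) and take $m$-th roots. This gives \eqref{local} for $\tilde w$ on $\{q\ne0\}$, with new values of $n$ and $a$. By \eqref{close} it holds for $w$ there. Where $q=0$ there is nothing to prove.
\end{proof}

\subsection{Proofs}\leavevmode

\medskip\noindent\textbf{Proof of Theorem \ref{thm:main}:}
\begin{proof}
Take $V=W$. The function $q$ is analytic and not identically zero, so Lemma \ref{lem:local} applies at every $z_0\in W$. Some derivative of $q$, of order $l$ say, is nonzero at $z_0$. By Taylor's formula and the equivalence of norms on polynomials of degree at most $l$, there is $b>0$ such that every small ball of radius $\rho$, centered at a point $z$ near $z_0$, contains a point where $|q|\ge b\rho^l$. The Lipschitz bound and \eqref{local} give
\[
|w(z)|\le C\rho+C\eps^a\rho^{-ln}.
\]
Choose $\rho$ to be a small multiple of $\eps^{a/(ln+1)}$, and cover $E$ by finitely many such neighborhoods. This proves the estimate for the velocity.

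For the coefficients, use \eqref{local} at one point where $q\neq0$, or where $q\,\Delta\curl u\ne0$. For the pressure, subtracting the momentum equations gives
\begin{equation}\label{pressure}
\|\nabla p_N-\nabla p\|_{L^2(E)}\le C\big(\eps+|\nu_N-\nu|+\|w\|_{C^2(E)}\big).
\end{equation}
We bound the last term by interpolating between $C^0$ and $C^3$ on a compact neighborhood of $E$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:linear}:}
\begin{proof}
Fix a compact neighborhood $E^*\subset W$ of $E$, and write $\cE_0=\cE_0(w,\nu,0)$. Let $E_1\subset E_2\subset E_3\subset E^*$ be compact sets, with $E_1$ in the interior of $E_2$ and $E_2$ in the interior of $E_3$. Apply Theorem \ref{thm:div} on $E^*$ to $\chi w$, where $\chi=1$ on $E_1$ and $\chi$ is supported in $E_2$. Together with Lemma \ref{lem:ident}(c), this gives
\[
\|w\|_{C^0(E_1)}\le C\|\cE_0\|_{C^{j}(E_2)},
\]
with an integer $j$ that does not depend on the sets $E_i$, on $s$ or on $M$.

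The difference $\cE_1-\cE_0$ has the single nonzero component $\curl\nabla\cdot(w\otimes w)$. So \eqref{res} shows that, for $\varphi$ supported in $E_3$,
\[
|\langle\cE_0,\varphi\rangle|\le C\tau\|\varphi\|_{C^2},\qquad\tau=\eps+\|w\|_{C^0(E_3)}^2 .
\]
Put $k_0=j+d+3$ and $k=2k_0$, and let $s>k$. The family $\cE_0$ is bounded in $C^{s-3}$. Mollifying with a kernel that has enough vanishing moments, we get
\[
\|\cE_0\|_{C^j(E_2)}\le C\rho^{s-3-j}+C\tau\rho^{-k_0}
\]
for small $\rho$. Take $\rho$ to be a small multiple of $\tau^{1/(s+d)}$. As $\tau$ is bounded, we obtain
\begin{equation}\label{iterate}
\|w\|_{C^0(E_1)}\le C\big(\eps+\|w\|^2_{C^0(E_3)}\big)^{\vartheta},\qquad\vartheta=1-k_0/s>1/2 .
\end{equation}

Theorem \ref{thm:main} gives $\|w\|_{C^0(E^*)}\le C\eps^a$ for some $a>0$. Each use of \eqref{iterate} replaces $a$ by $\vartheta\min(1,2a)$ on a slightly smaller set. Since $2\vartheta>1$, finitely many steps give the exponent $\vartheta$ on a neighborhood of $E$. Interpolation with the $C^s$ bound then gives
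\[
\|w\|_{C^2(E)}\le C\eps^{\vartheta(1-2/s)}\le C\eps^{1-k/s},
\]
and \eqref{pressure} completes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:sharp}:}
\begin{proof}
By Theorem \ref{thm:approx}, it is enough to construct smooth fields. For large $\Lambda$ let $\xi(t)=\Lambda^{-s-1}\sin(\Lambda t)\,e_1$, and consider
\[
u(x-\xi,t)+\xi',\qquad p(x-\xi,t)-\xi''\cdot x,\qquad c(x-\xi,t).
\]
These fields solve \eqref{ns}--\eqref{dye} with force $f(x-\xi,t)$, so their loss is $O(\Lambda^{-2s-2})$. The velocity is bounded in $C^s$, and its error on $E$ is at least $\Lambda^{-s}/2$. This proves the first claim.

For the second, take the velocity $\tau(\partial_jc\,e_i-\partial_ic\,e_j)$, the pressure $0$ and the dye $c$, where $\tau\to0$. We choose $i\ne j$ so that the velocity does not vanish identically on $E$. It is divergence free, orthogonal to $\nabla c$, and solves the heat equation with coefficient $\nu=\kappa$. Only the convective term contributes to the loss, which is $O(\tau^4)$. The error is a positive multiple of $\tau$.
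\end{proof}

\noindent\textbf{Proof of Corollary \ref{cor:min}:}
\begin{proof}
Let $m'\in\N$. For large $N$, Theorem \ref{thm:approx} with $s=2$ gives an admissible network whose loss, computed with $c^\eta$, is at most $C(N^{-m'}+\eta)^2$. The almost minimizer satisfies a bound of the same form, and by the triangle inequality so does its loss computed with $c$. Apply Theorem \ref{thm:main} with $m'a\ge m$. If this bound exceeds one, or if $N$ is small, the claim follows from $|u_N|\le M$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:generic}:}
\begin{proof}
Fix $z_0=(x_0,t_0)\in W$ and an order $k$. Let $J$ be the map that takes the spatial $k$-jet at $x_0$, and let $S(t,t')$ be the solution operator of \eqref{dye}. By interior regularity, $JS(t_0,t')$ is bounded on $L^2(\Omega)$ for $t'<t_0$. We claim that $JS(t_0,0)$ is onto.

Choose finitely many $\varphi\in C_c^\infty(\Omega)$ whose jets at $x_0$ form a basis. As $t_1\uparrow t_0$ we have $JS(t_0,t_1)\varphi\to J\varphi$. So $JS(t_0,t_1)$ is onto for some $t_1\in(0,t_0)$. The operator $S(t_1,0)$ has dense range, by backward uniqueness for the adjoint equation \cite{LM}. Hence $JS(t_0,0)$ has dense range in a finite dimensional space, which proves the claim.

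It follows that if a jet polynomial has a nonzero coefficient at $z_0$, then its value on $c$ at $z_0$ is nonzero for all $c^{\rm in}$ in an open dense set of full Gaussian measure. This proves (ii).

For (i), let $B\subset W$ be a ball. For each ball $V\subset B$, let $I(V)\subset\R\{u\}$ be the radical differential ideal of polynomials that vanish on the flow throughout $V$. By (A2) we may choose $V$ so that $I(V)$ is maximal among these ideals. Suppose that $R_1R_2\in I(V)$ and $R_1\notin I(V)$. Then $R_2\in I(V')$ for some ball $V'\subset V$, and $I(V')=I(V)$ by maximality. So $\cO(V)$ has no zero divisors. Lemma \ref{lem:ident} gives a jet polynomial $Q_B$ with a nonzero coefficient at some point $z_B\in V$.

Let $B$ run through a countable base of the topology of $W$. For generic $c^{\rm in}$, we have $Q_B[c](z_B)\ne0$ for every $B$. Lemma \ref{lem:local} then gives $|w(z_B)|\le C_B\eps^{a_B}$. The points $z_B$ are dense, so the Lipschitz bound yields locally uniform convergence. A second exact solution has $L=0$ and is admissible, for some $M$, in a small window around each $z_B$. Its velocity therefore equals $u$ at every $z_B$, and hence everywhere in $W$.
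\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:container}:}
\begin{proof}
Suppose that (ii) fails. Then there is a nonconstant $\phi$ with $-\Delta\phi=\lambda\phi$ in $\Omega$ and $\nabla\phi=0$ on $\partial\Omega$. For every $b\in\R$, the field $be^{-\nu\lambda t}\nabla^\perp\phi$ is a no-slip flow, because its convective term is a gradient. All these flows carry the dye $e^{-\kappa\lambda t}\phi$, so (i) fails.

Conversely, suppose that two different flows $u$ and $u+w$ carry nonconstant dyes that agree on an open set. By Remark \ref{rem:analytic}, the flows and the dyes are analytic in $\Omega\times(0,\infty)$. So the dyes agree everywhere, and $w\cdot\nabla c=0$.

We claim that $c(t)$ is constant on each boundary component for every $t>0$. The argument follows level curves, as in \cite{BGO, SRMH}. If the tangential derivative of $c(t)$ is nonzero at a boundary point, then $c(t)$ and the distance to the boundary are local coordinates there. A local stream function of $w(t)$ depends only on the first coordinate and is constant on the boundary. So $w(t)$ vanishes on an open set, and hence in $\Omega$. Uniqueness of the flow and analyticity in time give $w\equiv0$, a contradiction.

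We finish with the Dirichlet quotient, as in \cite{FS}. Subtract from $c$ its mean, which is constant in time. The result is nonzero at every positive time, by uniqueness and analyticity. Let $A$ be the Neumann realization of $-\Delta$, and put $\phi=c/\|c\|_{L^2}$ and $\lambda=(A\phi,\phi)$. Then
\[
\tfrac12\lambda'=-\kappa\|(A-\lambda)\phi\|_{L^2}^2-(u\cdot\nabla\phi,(A-\lambda)\phi),
\]
and so
\[
\lambda'+\kappa\|(A-\lambda)\phi\|_{L^2}^2\le\kappa^{-1}\|u\|_{L^\infty}^2\lambda .
\]
Unforced planar no-slip flows satisfy $\int_1^\infty\|u\|^2_{L^\infty}\,dt<\infty$. By Gronwall's inequality, $\lambda$ is bounded on $[1,\infty)$, and $\|(A-\lambda)\phi\|_{L^2}\to0$ along some sequence $t_j\to\infty$. The functions $\phi(t_j)$ are then bounded in $H^2(\Omega)$. A subsequence converges uniformly to a Neumann eigenfunction with norm one and mean zero. It is constant on each boundary component, so (ii) fails.
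\end{proof}

\end{document}
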